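# Dynamic Programming for Recursively-Constrained POMDPs: Convergence, Termination, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursively-Constrained POMDP (RC-POMDP) requires a policy to respect an expected-cost budget after every history. Dynamic programming for this model has been shown to converge only from an initialization that already identifies all feasible belief-budget pairs. The available algorithm handles one cost and need not terminate. We first show that the same Bellman operator converges geometrically at almost every budget from any bounded initialization, and converges at every budget from the zero initialization. We then give an algorithm that returns exactly admissible, $\epsilon$-optimal policies for any number $n$ of costs and any admissibility horizon. With values scaled to $[0,1]$, it terminates at all but $1+\lfloor1/\epsilon\rfloor$ budgets on each line of direction $(1,\dots,1)$. For a model of rank $r$ and infinite admissibility horizon, it takes time $\tilde O(\epsilon^{-(r+n-1)})$ at almost every budget. Both bounds are essentially optimal. A single model can have $\lceil1/\epsilon\rceil$ feasible budgets at which no computable policy is admissible and $\epsilon$-optimal, and the worst-case exponent $r+n-1$ cannot be lowered under the Strong Exponential Time Hypothesis.

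## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) describe agents that act on noisy information, and Constrained POMDPs (C-POMDPs) add a budget on expected cost. Since that budget is checked only at the start, an optimal C-POMDP policy may knowingly overspend after an unlucky observation. Ho et al. [2024] introduced RC-POMDPs to exclude this behavior. They proved that deterministic policies suffice, that a Bellman operator converges from a *well behaved* initialization (their Theorem 3), and that their algorithm ARCS is correct if it terminates (their Theorem 4).

The last two guarantees are conditional. A well behaved initialization must already mark exactly the belief-budget pairs at which an admissible policy exists, and ARCS may run forever. Ho et al. leave open which RC-POMDPs can be approximated, and how to treat several costs or a finite admissibility horizon. A variant of their cave example shows why the usual POMDP approximations do not answer these questions.

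**Example 1 (Rare Rocks).** *A rover believes that a tunnel is rocky with probability $10^{-6}$. Its sensor is correct with probability $0.8$, so each "rocky" reading multiplies the odds by $4$. After ten such readings, rocks are more likely than not, and the budget must hold after this history too. A planner that rounds $10^{-6}$ to $0$ never expects rocks, and may certify a policy that overspends by a constant amount.*

Our approach is to measure belief errors multiplicatively, and to measure value errors along the budget axis as well as the reward axis. Multiplicative errors are not amplified by Bayes updates, however unlikely the observations. Errors along the budget axis are contracted by the Bellman operator, even where the value jumps.

The contributions are (i) convergence of the operator of Ho et al. without the well behaved hypothesis (Theorem 1), (ii) a sound algorithm for all cost dimensions and admissibility horizons, with bounds on its running time and on the budgets where it can fail to stop (Theorem 2, the main result), (iii) a proof that the number of such budgets is optimal to within one (Theorem 3), and (iv) a matching conditional lower bound on the running time (Theorem 4).

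**Related Work.** Apart from Ho et al. [2024], the closest work is that of McMahan and Zhu [2024] on fully observed MDPs with anytime constraints. We borrow their devices of rounding accumulated costs, truncating the horizon and adjusting the budget. Applied directly to a belief tree, these take time exponential in $1/(1-\gamma)$. Gan and Mandal [2026] bound the continuation cost after every history of a fully observed MDP by a state-dependent threshold. They obtain convergence from above by monotonicity, and an algorithm that allows small violations. Carrara et al. [2019] show that a related budgeted operator is not a sup-norm contraction. Under partial observability, Khonji et al. [2019] approximate C-POMDPs of constant horizon. Chatterjee et al. [2017] impose a guarantee on every state trajectory, in which case feasibility depends only on the support of the belief. In RC-POMDPs it depends on the probabilities, and additive belief grids [Lovejoy, 1991] run into Example 1.

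Several of our tools are classical. Theorem 1 adapts the monotonicity-and-shift argument of Blackwell [1965]. Our belief aggregation combines geometric trimming of dynamic programs [Woeginger, 2000] with the nonexpansiveness of nonnegative matrices in Hilbert's projective metric [Birkhoff, 1957], which is familiar from filtering [Atar and Zeitouni, 1997]. Exact threshold questions for discounted POMDPs are undecidable [Madani et al., 2003], although near-optimal policies are computable. Theorem 3 shows that for RC-POMDPs even the latter can fail. It uses an encoding of Diophantine equations in probabilistic automata, as in Bell et al. [2013] and Bell [2019]. Theorem 4 splits variables into blocks, as in Pătraşcu and Williams [2010].

## 2 Recursively-Constrained POMDPs

**Definition 1 (Model).** A model $\mathcal M$ consists of finite sets $S,A,O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $Z(s',a,o)$, rewards $R(s,a)$, costs $C(s,a)\in\mathbb R^n_{\ge0}$, a discount $\gamma\in(0,1)$ and an initial belief $b_0\in\Delta(S)$.

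We shift and scale rewards, and scale costs and budgets, so that
$$R(s,a)\in[0,1-\gamma],\qquad C(s,a)\in[0,1-\gamma]^n .$$
All discounted totals then lie in $[0,1]$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$.

Beliefs are row vectors, and $R(b,a)$ and $C(b,a)$ denote expectations under $b$. Put $M_{a,o}(s,s')=T(s,a,s')Z(s',a,o)$. The observation probability and the Bayes update are
$$p(o\mid b,a)=\|bM_{a,o}\|_1,\qquad \tau(b,a,o)=bM_{a,o}/p(o\mid b,a).$$
Sums over $o$ run only over observations of positive probability.

**Definition 2 (Rank).** The *rank* of $\mathcal M$ is $r=\max_{a,o}\operatorname{rank}M_{a,o}$.

Always $r\le|S|$, and $r=1$ under full observability. If the state has an observed and a hidden component, then $r$ is at most the number of hidden values.

A policy $\pi$ maps histories $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$ to distributions on $A$. A history is *possible* if each of its observations has positive probability. It is *reachable* under $\pi$ if each of its actions does too. Let
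$$W(h_t)=\sum_{i<t}\gamma^iC(b_i,a_i),\qquad W_\infty=\lim_{t\to\infty}W(h_t),\qquad J^\pi(h)=\mathbb E^\pi[W_\infty\mid h],$$
and let $V_R^\pi$ be the expected discounted reward. The quantity $J^\pi(h_t)$ equals $W(h_t)$ plus $\gamma^t$ times the expected cost-to-go, which is what Ho et al. constrain.

**Definition 3 (Admissibility).** For $k\in\{1,2,\dots,\infty\}$, a policy is *$k$-admissible* for a budget $c\in\mathbb R^n$ if $J^\pi(h)\le c$ at every reachable history of length less than $k$. *Admissible* means $\infty$-admissible.

Let $V_k^*(b,c)$ be the supremum of $V_R^\pi$ over $k$-admissible policies started at $b$, with $\sup\emptyset=-\infty$. Write $V^*=V^*_\infty$, and call $(b,c)$ *feasible* if $V^*(b,c)>-\infty$. The case $k=1$ is the C-POMDP.

**Problem 1 (Approximate RC-POMDP Planning).** Given $\mathcal M$, $k$, a budget $\hat c$ and a rational $\epsilon\in(0,1)$, find a policy that is $k$-admissible for $\hat c$ and has $V_R^\pi\ge V_k^*(b_0,\hat c)-\epsilon$, or report that no $k$-admissible policy exists.

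No violation of the budget is allowed, and the policy is compared with the optimum at the same budget.

**Lemma 1.** *(a) For finite $k$, $\pi$ is $k$-admissible for $c$ if and only if $J^\pi(h)\le c$ at all reachable $h$ of length $k-1$. (b) $\pi$ is admissible for $c$ if and only if $W(h)\le c$ at all reachable $h$.*

A *diagonal line* is a set of budgets $\{c+\lambda\mathbf 1:\lambda\in\mathbb R\}$, with length measured in $\lambda$. For a scalar cost there is only one such line. "Almost every budget" means all budgets outside a null set on each diagonal line. All proofs are in the Appendix.

## 3 Theoretical Analysis of the Bellman Operator

In this section $k=\infty$. An *augmented belief* $x=(b,d)$ records the remaining budget $d\in\mathbb R^n$. Its successors are
$$x_{a,o}=\big(\tau(b,a,o),\ (d-C(b,a))/\gamma\big).$$
For a pair $V=(V_R,V_C)$ of functions of $x$, with values in $\mathbb R$ and $[0,\infty]^n$, let
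$$Q_R(x,a)=R(b,a)+\gamma\sum_op(o\mid b,a)V_R(x_{a,o}),$$
and define $Q_C$ in the same way from $C$ and $V_C$. Call $a$ *allowed* if $Q_C(x,a)\le d$.

The operator of Ho et al. sets $\mathbb BV(x)=(Q_R(x,a),Q_C(x,a))$ for an allowed action that maximizes $Q_R$, with ties broken arbitrarily. If no action is allowed, it sets $\mathbb BV(x)=(V_R(x),(\infty,\dots,\infty))$. The iterate $V^m=\mathbb B^mV^0$ reports the value
$$f_m(x)=\begin{cases}V_R^m(x)&\text{if }V_C^m(x)\le d,\\-\infty&\text{otherwise.}\end{cases}$$
Their Theorem 3 assumes that $V^0$ is *well behaved*: $V_C^0(x)\le d$ at every feasible $x$, and $V_C^0(x)=(\infty,\dots,\infty)$ at every other $x$.

**A Shift Identity.** For $f$ with values in $\mathbb R\cup\{-\infty\}$, define
$$\mathbb Lf(x)=\max_a\Big[R(b,a)+\gamma\sum_op(o\mid b,a)f(x_{a,o})\Big],\qquad f[\lambda,\mu](b,d)=f(b,d+\lambda\mathbf 1)+\mu .$$
The operator $\mathbb L$ is monotone. Since $(d-C)/\gamma+\lambda\mathbf 1=(d+\gamma\lambda\mathbf 1-C)/\gamma$,
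$$\mathbb L\big(f[\lambda,\mu]\big)=(\mathbb Lf)[\gamma\lambda,\gamma\mu].\tag{1}$$
Hence $\mathbb L$ contracts the Lévy-type distance $\inf\{\lambda\ge0:f\le g[\lambda,\lambda],\ g\le f[\lambda,\lambda]\}$ by the factor $\gamma$, even when $f$ and $g$ disagree about feasibility.

**Proposition 1.** *We have $\mathbb LV^*=V^*$, and $V^*(b,d+\lambda\mathbf 1)\downarrow V^*(b,d)$ as $\lambda\downarrow0$.*

**Convergence from Bounded Initializations.** We can now drop the requirement that the feasible set be known.

**Theorem 1.** *Let $B\ge1$. Suppose that $|V_R^0|\le B$, and that $V_C^0(b,d)\le d$ whenever $d\ge B\mathbf 1$. Put $e_m=(B+1)\gamma^m$.*

*(a) For all $m\ge1$ and all $(b,d)$,*
$$V^*(b,d-e_m\mathbf 1)-e_m\ \le\ f_m(b,d)\ \le\ V^*(b,d+e_m\mathbf 1)+e_m .$$

*(b) For every $b$ and almost every $d$, either $|f_m(b,d)-V^*(b,d)|=O(\gamma^m)$, or $(b,d)$ is infeasible and $f_m(b,d)=-\infty$ for all large $m$.*

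*(c) If also $V_C^0(x)\le d$ at every feasible $x$, then $f_m(x)\to V^*(x)$ at every $x$. This holds in particular for $V^0=0$.*

Every bounded pair satisfies the hypothesis for some $B$. So does every well behaved initialization, because all budgets $d\ge\mathbf 1$ are feasible. Part (c) thus contains the convergence statement of Ho et al.

**Remark 1.** Part (b) cannot hold at all budgets. Take one state, one action, cost $(1-\gamma)/2$ and $V_C^0=1$. Then $f_m$ is finite exactly when $d\ge(1+\gamma^m)/2$, although $d=1/2$ is feasible.

## 4 Dynamic Programming for RC-POMDPs

We now allow any $k$ and $n$, and assume that the model is rational. Our algorithm, Multiplicatively Aggregated Recursively Constrained Search (MARCS), builds a finite belief graph at precision $\delta$. It solves this graph at a slightly smaller and a slightly larger budget, and halves $\delta$ until the two answers are close.

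> **Algorithm 1: MARCS$(\mathcal M,k,\hat c,\epsilon)$**
>
> For $\delta=1/2,1/4,1/8,\dots$:
> 1. Build the belief graph at precision $\delta$.
> 2. Set $c^-=\delta\lfloor\hat c/\delta\rfloor-\delta\mathbf 1$ and $c^+=\delta\lfloor\hat c/\delta\rfloor+2\delta\mathbf 1$.
> 3. Compute $(F(c^\pm),\pi^\pm)=\texttt{BACKUP}(c^\pm)$.
> 4. Set $L=F(c^-)-\delta$ and $U=F(c^+)+2\delta$.
> 5. If $U=-\infty$, report that no $k$-admissible policy exists and stop.
> 6. If $U\le L+\epsilon$, return $(\pi^-,L,U)$.

Each round reads finitely many binary digits of $\hat c$, so real budgets are allowed. Let $|\mathcal M|$ be the bit length of the input, excluding the fractional digits of $\hat c$, and put
$$\Lambda_\delta=|\mathcal M|+\frac1{1-\gamma}+\log\frac1\delta .$$

**Belief Graph Representation.** Let $H$ be the least integer with $\gamma^H\le\delta/2$. Let $\eta$ be the largest power of two with $\eta\le\delta/(10H^2)$. For $2^e\le z<2^{e+1}$ with $e\in\mathbb Z$, let $\mathrm{fl}(z)$ be $z$ rounded down to a multiple of $\eta2^e$, and let $\mathrm{fl}(0)=0$. The *signature* of a belief $b$ is $(\mathrm{fl}(b(s)))_{s\in S}$. Two beliefs with the same signature satisfy
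$$(1+\eta)^{-1}b\le b'\le(1+\eta)b.\tag{2}$$

Start from $N_0=\{b_0\}$. For $t<H$, form all updates $\tau(\beta,a,o)$ with $\beta\in N_t$, and keep one for each signature. The kept beliefs form $N_{t+1}$, and $\beta_{a,o}$ denotes the one that represents $\tau(\beta,a,o)$.

This defines an MDP of horizon $H$. At $\beta\in N_t$, action $a$ emits $o$ and leads to $\beta_{a,o}$ with probability $p(o\mid\beta,a)$. Its reward is $\gamma^tR(\beta,a)$. Its cost $\tilde c_t(\beta,a)$ is $\gamma^tC(\beta,a)$, rounded down to multiples of $\eta$. Write $\tilde W$, $\tilde J^\pi$ and $\tilde V^\pi_R$ for the accumulated cost, conditional expected total cost and expected total reward in this MDP.

**Lemma 2 (Size).** *Each layer has at most $\Lambda_\delta^{O(r)}\delta^{-(r-1)}$ nodes, each of bit length $\Lambda_\delta^{O(1)}$.*

**Lemma 3 (Accuracy).** *The model and the graph have the same possible histories of length at most $H$. Every possible trajectory satisfies $\|W_\infty-\tilde W(h_H)\|_\infty\le\delta$. For every policy $\pi$ and every reachable $h$ of length at most $H$,*
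$$\|J^\pi(h)-\tilde J^\pi(h)\|_\infty\le\delta,\qquad|V_R^\pi-\tilde V_R^\pi|\le\delta .$$

These bounds hold however small the probability of $h$ is, as Example 1 requires.

**Backup.** Let $\ell=\min(k-1,H)$. Call a policy *$c$-safe* if $\tilde J^\pi(h)\le c$ at every reachable history of length $\ell$. $\texttt{BACKUP}(c)$ fills a table $F_t(\beta,w)$ for $t\le\ell$, $\beta\in N_t$ and spent cost $w\in\eta\mathbb Z^n\cap[0,1-\gamma^t]^n$.

The entry $F_\ell(\beta,w)$ is the largest expected remaining reward from $\beta$ subject to an expected remaining cost of at most $c-w$. It is $-\infty$ if that constraint cannot be met. For $\ell=H$, it is $0$ when $w\le c$ and $-\infty$ otherwise. For $\ell<H$, it is the value of a linear program given in Appendix D. For $t<\ell$,
$$F_t(\beta,w)=\max_a\Big[\gamma^tR(\beta,a)+\sum_op(o\mid\beta,a)\,F_{t+1}\big(\beta_{a,o},\,w+\tilde c_t(\beta,a)\big)\Big].\tag{3}$$
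Every finite entry is rounded down to a multiple of $\eta$ when it is stored.

The output is $F(c)=F_0(b_0,0)$ and, if this is finite, a finite-state policy. The policy follows the maximizers of (3) before time $\ell$, then the linear program's solution until time $H$, and then a fixed action.

### 4.1 Algorithm Analysis

Write $v(\lambda)=V_k^*(b_0,\hat c+\lambda\mathbf 1)$.

**Lemma 4 (Bound Validity).** *In every round,*
$$v(-3\delta)-3\delta\ \le\ L\ \le\ v(0)\ \le\ U\ \le\ v(3\delta)+3\delta .$$
*If $L$ is finite, then $\pi^-$ is $k$-admissible for $\hat c$ and $V_R^{\pi^-}\ge L$.*

Termination therefore depends on how quickly the value changes near $\hat c$.

**Definition 4 (Margin).** The budget $\hat c$ *has margin* $\sigma\in(0,\epsilon]$ if $v(\sigma)+\sigma\le v(-\sigma)+\epsilon$. This includes the case $v(\sigma)=-\infty$.

The algorithm does not need to know $\sigma$.

**Theorem 2 (Soundness and Termination).** *For every rational model, every $n$ and every $k\le\infty$, the following hold.*

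*(a) Whenever MARCS stops, it solves Problem 1. Its policy is deterministic at all times $t<k-1$, and $[L,U]$ contains $V_k^*(b_0,\hat c)$.*

*(b) If $\hat c$ has margin $\sigma$, then MARCS stops in time*
$$\Lambda_\sigma^{O(r+n)}\,\sigma^{-(r+n-1)}\quad\text{for }k=\infty,\qquad(\Lambda_\sigma/\sigma)^{O(r+n)}\quad\text{for }k<\infty .$$

*(c) On each diagonal line, MARCS stops at all but at most $1+\lfloor1/\epsilon\rfloor$ budgets.*

*(d) For each $\rho\in(0,1)$ and each diagonal line, all budgets outside a set of length at most $\rho$ have margin $\rho\epsilon/6$. Moreover, for almost every budget there is a $\kappa>0$ such that it has margin $\kappa\epsilon$ for every $\epsilon$.*

For fixed $r$ and $n$, Problem 1 is thus solved in time polynomial in $|\mathcal M|$, $1/(1-\gamma)$, $1/\epsilon$ and $1/\rho$, outside a set of budgets of length $\rho$. For $k=\infty$, a fixed model and almost every budget, the time is $\tilde O(\epsilon^{-(r+n-1)})$.

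**Remark 2.** An exceptional budget may be a natural one, such as the least feasible budget, and ARCS may stop at some of them. Where ARCS applies, running the two algorithms side by side keeps the guarantees of both.

## 5 Limits of RC-POMDP Planning

We now show that parts (b) and (c) of Theorem 2 are close to the best possible. Throughout, $k=\infty$ and $\gamma\in(0,1)$ is any fixed rational.

**Exceptional Budgets.** A policy is *computable* if an algorithm can approximate its action probabilities to any requested precision at any given history. This covers rational finite-state controllers, policy trees and any other representation that a program can evaluate.

**Theorem 3.** *The following hold for finite rational models with a scalar cost.*

*(a) There is a model that has an admissible policy at budget $1/2$, but no computable one. Its value $V^*(b_0,1/2)$ is not a computable real number, and feasibility of its rational augmented beliefs is undecidable.*

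*(b) For every $\epsilon\in(0,1)$, there is a model with $\lceil1/\epsilon\rceil$ distinct feasible rational budgets at which no computable policy is both admissible and $\epsilon$-optimal.*

Every sound algorithm fails at all the budgets in (b). Their number equals the bound of Theorem 2(c) unless $1/\epsilon$ is an integer, in which case it is smaller by one. Part (a) shows that a well behaved initialization cannot be computed in general, since its cost component is finite exactly on the feasible set. It also shows that the convergence in Theorem 1(c) need not have a computable rate.

The idea is to let random observations search for a solution of a Diophantine equation. Admissibility must hold on every branch, so one successful search rules out the action that started it.

**Running Time.** The Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001] states that for each $\xi>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\xi)\nu})$.

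**Theorem 4.** *Fix $r,n\ge1$ and $\zeta\in(0,1)$. Under SETH, no algorithm approximates $V^*(b_0,\hat c)$ within $\epsilon$ in time $|\mathcal M|^{O(1)}\epsilon^{-(r+n-1-\zeta)}$ on all feasible instances with rank at most $r$, $n$ costs and margin $\epsilon$.*

On these instances MARCS takes time $|\mathcal M|^{O(1)}\epsilon^{-(r+n-1)}$, up to logarithmic factors. The exponent is therefore exact for every pair $(r,n)$.

## 6 Conclusion and Future Work

Dynamic programming for RC-POMDPs needs no prior knowledge of the feasible set. Exactly admissible, near-optimal policies can be computed for every rational model, outside a set of budgets that is finite on each diagonal line and cannot be avoided in general.

Our lower bounds concern $k=\infty$, and the best exponent for finite $k$ remains open. The results are theoretical, and we have not evaluated MARCS experimentally. Merging the nodes of a heuristic search by signature is a natural route to a practical solver.

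## Appendix

### A Proofs of Lemma 1 and Proposition 1

*Lemma 1.* At a reachable history of length less than $k$, $J^\pi$ is an average of its values at the reachable extensions of length $k-1$. This gives (a). For (b), nonnegativity of costs gives $W(h)\le J^\pi(h)$. Conversely, if $W\le c$ at all reachable histories, then $W_\infty\le c$ almost surely. Hence $J^\pi(h)\le c$ at every reachable $h$. ∎

*Proposition 1.* By Lemma 1(b), a policy is admissible at $x$ exactly when its continuation is admissible at $x_{a,o}$ for every first action $a$ of positive probability and every possible $o$. The condition $d\ge0$ at the empty history is then automatic, because $d\ge C(b,a)\ge0$. The continuations can be chosen independently, and an average over first actions is at most the best of them. Taking suprema gives $V^*=\mathbb LV^*$.

Since $V^*$ is nondecreasing in the budget, the limit $V^+(b,d)=\lim_{\lambda\downarrow0}V^*(b,d+\lambda\mathbf 1)$ exists and $V^+\ge V^*$. Finite sums and maxima commute with decreasing limits, so $\mathbb LV^+=V^+$. Where $V^+$ is finite, it lies in $[0,1]$ and $d\ge0$.

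Start at a point $x$ where $V^+$ is finite, and always choose an action attaining the maximum in $\mathbb LV^+$. Then $V^+$ is finite at every reachable augmented belief. The remaining budget $\gamma^{-t}(d-W(h_t))$ is therefore nonnegative, and the policy is admissible by Lemma 1(b). Unrolling the fixed-point equation gives
$$V^+(x)=\mathbb E\Big[\sum_{i<t}\gamma^iR(b_i,a_i)+\gamma^tV^+(x_t)\Big].$$
Letting $t\to\infty$ shows that the policy earns $V^+(x)$. Thus $V^+\le V^*$. ∎

### B Proof of Theorem 1

We first show that $f_{m+1}=\mathbb Lf_m$ for $m\ge1$. By the definition of $\mathbb B$, at each point either $V_C^m\le d$ or $V_C^m=(\infty,\dots,\infty)$. If all successors of $x$ under $a$ are of the first kind, then
$$Q_C(x,a)\le C(b,a)+\gamma\cdot\frac{d-C(b,a)}{\gamma}=d .$$
Otherwise $Q_C(x,a)$ is infinite. So $a$ is allowed exactly when its term in $\mathbb Lf_m(x)$ is finite, and that term then equals $Q_R(x,a)$. This proves the claim.

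*(a)* Consider the first backup, and write $d'=(d-C(b,a))/\gamma$. If $a$ is allowed, then $d'\ge0$ because $V_C^0\ge0$. The budget $d'+\mathbf 1$ is then feasible, so $V^*[1,B](x_{a,o})\ge B\ge V_R^0(x_{a,o})$. Hence $f_1\le\mathbb L(V^*[1,B])$.

Suppose next that the term of $a$ in $\mathbb L(V^*[-B,-B-1])(x)$ is finite. Then $d'\ge B\mathbf 1$, so $V_C^0(x_{a,o})\le d'$ for all possible $o$, and $a$ is allowed. Also $V^*[-B,-B-1]\le-B\le V_R^0$. Hence $f_1\ge\mathbb L(V^*[-B,-B-1])$.

Applying $\mathbb L^{m-1}$, and using (1) and Proposition 1, gives
$$V^*[-B\gamma^m,-(B+1)\gamma^m]\le f_m\le V^*[\gamma^m,B\gamma^m].$$
This implies (a), since $V^*$ is nondecreasing in the budget.

*(b)* Along a diagonal line, $V^*(b,\cdot)$ is nondecreasing. It equals $-\infty$ below some $\lambda_0$ and lies in $[0,1]$ above $\lambda_0$. Below $\lambda_0$, the upper bound in (a) is eventually $-\infty$. Above $\lambda_0$, the function has a finite derivative almost everywhere, by Lebesgue's theorem on monotone functions. At such a point, both bounds in (a) are within $O(e_m)$ of $V^*$ for large $m$.

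*(c)* Under the additional hypothesis, any action whose successors are all feasible is allowed in the first backup. So $f_1\ge\mathbb L(V^*[0,-B-1])$, and therefore $f_m\ge V^*-e_m$. The upper bound in (a) tends to $V^*$ by Proposition 1. ∎

### C Proofs of Lemmas 2 and 3

*Lemma 2.* We have $H=O(\Lambda_\delta^2)$ and $1/\eta\le20H^2/\delta$. Every update formed in the construction is the normalization of $b_0$ times a product of at most $H$ matrices $M_{a,o}$. Its bit length is therefore polynomial in $H$ and $|\mathcal M|$.

Let $q$ be the least positive entry of $b_0$ and these matrices. The normalizing constant is at most $1$, so every positive entry of an update is at least $q^{H+1}$. The set $\Theta=\{\mathrm{fl}(z):q^{H+1}\le z\le1\}$ has $O(H|\mathcal M|/\eta)$ elements. For an update $b$, the number $\mathrm{fl}(b(s))$ is the largest $\theta\in\Theta$ with $\theta\le b(s)$, or $0$ if there is none. The signature is thus determined by the signs of the $K=|S||\Theta|$ affine functions $b(s)-\theta$.

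For fixed $(a,o)$, all updates lie in the row space of $M_{a,o}$ and have coordinate sum $1$. They lie in an affine space of dimension at most $r-1$.

Let $P(K,e)$ be the largest number of sign patterns of $K$ affine functions in dimension $e$. The points with a given pattern form a convex cell. A new nonconstant function splits only those cells that meet its zero set, each into at most three parts. Hence
$$P(K,e)\le P(K-1,e)+2P(K-1,e-1),\qquad P(0,e)=P(K,0)=1,$$
and induction gives $P(K,e)\le(2K+1)^e$. It follows that
$$|N_t|\le|A||O|(2K+1)^{r-1}\le\Lambda_\delta^{O(r)}\delta^{-(r-1)}.\qquad∎$$

*Lemma 3.* Let $b$ and $\beta$ be the true belief and the graph node after a history of length $t\le H$. We claim that
$$\alpha\beta\le b\le(1+\eta)^{2t}\alpha\beta\quad\text{for some }\alpha>0.\tag{4}$$
This holds for $t=0$. Multiplying by the nonnegative matrix $M_{a,o}$ preserves both inequalities. In particular $bM_{a,o}=0$ exactly when $\beta M_{a,o}=0$, so the same observations are possible. Normalization changes only $\alpha$. By (2), passing to $\beta_{a,o}$ widens the ratio of the two bounds by at most $(1+\eta)^2$. This proves (4) and the statement about histories.

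Summing (4) over states gives $\alpha\ge(1+\eta)^{-2t}\ge1-2H\eta$. So $b$ and $\beta$ are within $2H\eta$ in total variation, as are the observation distributions they induce under any action.

On a fixed trajectory, the cost error consists of the tail after time $H$, the belief error and the rounding:
$$\|W_\infty-\tilde W(h_H)\|_\infty\le\gamma^H+\sum_{t<H}\gamma^t(1-\gamma)\,2H\eta+H\eta\le\delta/2+3H\eta\le\delta .$$
The bound $\delta/2+3H\eta$ also holds for the total reward.

Now run $\pi$ from $h$ in both the model and the graph. While the histories agree, use the same action and couple the observations maximally. The histories differ by time $H$ with probability at most $2H^2\eta$. The graph's total reward and each coordinate of $\tilde W(h_H)$ are functions of $h_H$ with values in $[0,1]$. Their expectations under the two laws therefore differ by at most $2H^2\eta$. The total error is at most $\delta/2+5H^2\eta\le\delta$. ∎

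### D Proof of Lemma 4

**The linear program.** For $\ell<H$ we use occupation measures [Altman, 1999]. The variables are $y_t(\beta',a)\ge0$ for $\ell\le t<H$, $\beta'\in N_t$ and $a\in A$. The constraints are
$$\sum_ay_\ell(\beta',a)=\mathbb 1[\beta'=\beta],\qquad\sum_ay_{t+1}(\beta'',a)=\sum_{(\beta',a,o):\,\beta'_{a,o}=\beta''}p(o\mid\beta',a)\,y_t(\beta',a)\quad(t<H-1),$$
together with $\sum y_t(\beta',a)\tilde c_t(\beta',a)\le c-w$. The objective is $\sum y_t(\beta',a)\gamma^tR(\beta',a)$. The node-action probabilities of any policy satisfy the flow equations. Conversely, any solution is realized by choosing actions in proportion to $y_t(\beta',\cdot)$. So the program computes $F_\ell(\beta,w)$.

**The backup.** Before time $\ell$, a policy is $c$-safe from a history exactly when its continuations are $c$-safe after every action of positive probability and every possible observation. These continuations can be chosen independently. Without rounding, (3) therefore gives the optimal reward among all $c$-safe policies, including randomized ones.

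Rounding does not change which entries are finite, and it lowers the root by at most $(H+1)\eta\le\delta$. By backward induction, the returned policy earns at least the stored value. Thus every $c$-safe policy has $\tilde V_R^\pi\le F(c)+\delta$. If $F(c)$ is finite, the returned policy is $c$-safe and has $\tilde V_R^\pi\ge F(c)$.

**Transfer to the model.** A policy that is $k$-admissible for $c-\delta\mathbf 1$ is $c$-safe, by Lemma 3 and $\ell<k$.

A $c$-safe policy is $k$-admissible for $c+\delta\mathbf 1$. If $\ell=k-1$, this follows from Lemmas 3 and 1(a). If $\ell=H$, then $\tilde W(h_H)\le c$ at all reachable $h_H$. Lemma 3 gives $W_\infty\le c+\delta\mathbf 1$ on all reachable trajectories, and Lemma 1(b) applies.

Combining these facts with the reward bound of Lemma 3 gives
$$V_k^*(b_0,c-\delta\mathbf 1)-2\delta\le F(c)\le V_k^*(b_0,c+\delta\mathbf 1)+\delta ,$$
and the returned policy has true reward at least $F(c)-\delta$. The lemma follows because
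$$\hat c-2\delta\mathbf 1\le c^-\le\hat c-\delta\mathbf 1,\qquad\hat c+\delta\mathbf 1\le c^+\le\hat c+2\delta\mathbf 1.\qquad∎$$

### E Proof of Theorem 2

*(a)* If $U=-\infty$, then $v(0)=-\infty$ by Lemma 4. If MARCS returns a policy, then $L$ is finite, the policy is $k$-admissible, and
$$L\le V_R^{\pi^-}\le v(0)\le U\le L+\epsilon .$$
The policy randomizes only at times $\ell\le t<H$, and such times exist only if $\ell=k-1$.

*(b)* Consider the first round with $6\delta\le\sigma$, in which $\delta>\sigma/12$. If $v(\sigma)=-\infty$, then $U=-\infty$. Otherwise Lemma 4 and the margin give
$$U\le v(\sigma)+3\delta\le v(-\sigma)+\epsilon-\sigma+3\delta\le v(-3\delta)-3\delta+\epsilon\le L+\epsilon .$$
In both cases MARCS stops no later than this round.

By Lemma 2, the number of table entries in a round is at most
$$(H+1)\cdot\max_t|N_t|\cdot(1+1/\eta)^n\le\Lambda_\delta^{O(r+n)}\delta^{-(r+n-1)}.$$
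Stored values have $O(\log(1/\eta))$ bits. Each belief update, dictionary lookup and evaluation of (3) therefore takes time $\Lambda_\delta^{O(1)}$ on a random-access machine. For $k=\infty$ nothing else is needed. For finite $k$, each entry of layer $\ell$ may also need a linear program, which takes time polynomial in the size of the graph. There are $O(1+\log(1/\sigma))$ rounds.

*(c)* Parametrize the line by $\lambda$, and let $v$ be the value along it. As before, $v$ is nondecreasing, equals $-\infty$ below some $\lambda_0$, and lies in $[0,1]$ above $\lambda_0$.

Every $\lambda<\lambda_0$ has a positive margin. So does every $\lambda>\lambda_0$ with $v(\lambda+)-v(\lambda-)<\epsilon$. The jumps above $\lambda_0$ sum to at most $1$, so at most $\lfloor1/\epsilon\rfloor$ of them have size at least $\epsilon$. Counting $\lambda_0$ as well gives the bound.

*(d)* Let $\sigma=\rho\epsilon/6$. If $\lambda$ does not have margin $\sigma$, then either $|\lambda-\lambda_0|\le\sigma$, or $\lambda>\lambda_0+\sigma$ and $v(\lambda+\sigma)-v(\lambda-\sigma)>\epsilon/2$. By telescoping,
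$$\int_{\lambda_0+\sigma}^\infty\big(v(\lambda+\sigma)-v(\lambda-\sigma)\big)\,d\lambda\le2\sigma .$$
By Markov's inequality, these budgets have total length at most $2\sigma+4\sigma/\epsilon\le\rho$.

At almost every $\lambda>\lambda_0$, $v$ has a finite derivative. There are then $K\ge0$ and $\sigma_0>0$ with $v(\lambda+\sigma)-v(\lambda-\sigma)\le K\sigma$ for all $0<\sigma\le\sigma_0$. Take $\kappa=\min(\sigma_0,1/(K+1))$. For $\lambda<\lambda_0$, take $\kappa=\min(1,(\lambda_0-\lambda)/2)$. ∎

### F Proof of Theorem 3

Here and in Appendix G, the state has a visible and a hidden component. The observation is the new visible component, whose transitions do not depend on the hidden one. The hidden component moves by a stochastic matrix determined by the action and the visible transition. The Bayes update then simply multiplies the hidden belief by that matrix.

We use two classical facts, with $\mathbb N=\{0,1,\dots\}$.

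1. There are disjoint recursively enumerable sets $E_0,E_1\subseteq\mathbb N$ such that no decidable set contains $E_0$ and avoids $E_1$ [Kleene, 1952]. In particular, $E_0$ is undecidable.
2. Every recursively enumerable set is Diophantine, by the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1993]. So there are integer polynomials $P_0,P_1$ in $y_0,\dots,y_e$ such that $j\in E_i$ exactly when $P_i(j,y_1,\dots,y_e)=0$ for some $y_1,\dots,y_e\in\mathbb N$.

Put $g_i=1-2P_i^2$. At integer points, $g_i>0$ exactly when $P_i=0$.

**Hidden component.** Let $Y$ be the set of monomials in $y_0,\dots,y_e$ of degree at most $\max_i\deg g_i$. Let $\mu(y)$ be the row vector of their values at $y$. By the binomial theorem, increasing $y_l$ by one multiplies $\mu(y)$ on the right by a fixed nonnegative integer matrix $G_l$. Let the integer $K$ bound all row sums of these matrices.

The hidden states are the elements of $Y$ and an absorbing state $\bot$. *Increment $l$* is the transition $G_l/K$, with the missing mass sent to $\bot$. The initial hidden state is the constant monomial, so the initial belief on $Y$ is $\mu(0)$. After $y_l$ increments of each type $l$, the belief on $Y$ is $K^{-|y|}\mu(y)$, where $|y|=\sum_ly_l$.

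**Visible component.** There are two actions, $0$ and $1$, which matter only in the second phase.

1. *Count.* With probability $1/2$, apply increment $0$ and stay. Otherwise move to Choose.
2. *Choose.* Record the agent's action $i$ and move to Search.
3. *Search.* Choose uniformly among $e+1$ events: apply increment $l\in\{1,\dots,e\}$ and stay, or move to Test. The visible component records the latest event.
4. *Test.* Move to an absorbing final phase.

The reward is $1-\gamma$ for action $0$ in Choose, and $0$ otherwise. The cost is $(1-\gamma)/2$, except in Test with hidden state $u\in Y$, where it is
$$\frac{1-\gamma}2\Big(1+\frac{g_i[u]}{g_{\max}}\Big).$$
Here $g_i[u]$ is the coefficient of $u$ in $g_i$, and $g_{\max}$ is the largest absolute coefficient of $g_0$ and $g_1$. Call this model $\mathcal G$.

*(a)* A trajectory that never reaches Test has $W_\infty=1/2$. One that reaches Test at time $t$ with counts $y$ has
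$$W_\infty=\frac12+\frac{(1-\gamma)\gamma^t}{2g_{\max}K^{|y|}}\,g_i(y).$$
Every tuple $(y_1,\dots,y_e)$ occurs with positive probability. By Lemma 1(b), a policy is admissible at budget $1/2$ exactly when the following holds.

> $(*)$ At each reachable Choose history with $y_0=j$, every action $i$ of positive probability satisfies $j\notin E_i$.

Such a policy exists because $E_0$ and $E_1$ are disjoint.

Suppose that one is computable. At any history we can find an action of positive probability, by approximating both probabilities within $1/10$ and taking the larger. Given $j$, we can thus construct a reachable Choose history with $y_0=j$, and find an action $i(j)$ of positive probability there. By $(*)$, the decidable set $\{j:i(j)=1\}$ contains $E_0$ and avoids $E_1$. This is a contradiction.

If feasibility of rational augmented beliefs were decidable, we could always compute an action whose successors are all feasible. One exists at each feasible point by Proposition 1. This would give a computable admissible policy, so feasibility is undecidable.

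Choose is reached with $y_0=j$ at time $j+1$, with probability $2^{-(j+1)}$. By $(*)$,
$$V^*(b_0,1/2)=\sum_{j\notin E_0}w_j,\qquad w_j=(1-\gamma)(\gamma/2)^{j+1}.$$
We conclude by the argument of Specker [1949]. If this number were computable, so would be $\sum_{j\in E_0}w_j$. Given $j$, enumerate $E_0$ until the weight not yet enumerated is certified to be less than $w_j$. Then $j\in E_0$ exactly when $j$ has already appeared. This would decide $E_0$.

*(b)* Let $m=\lceil1/\epsilon\rceil-1$, so that $m\ge1$ and $1/m>\epsilon$. Add an initial step in which the agent picks a level $j\in\{0,\dots,m\}$ at cost $(1-\gamma)j/m$. The process then enters a copy of $\mathcal G$, in which all nonzero actions act as action $1$. Replace the reward at every step, including the first, by $(1-\gamma)j/m$. Level $j$ thus earns exactly $j/m$.

Consider the $m+1$ budgets $c_j=(1-\gamma)j/m+\gamma/2$. At $c_j$, level $j$ leaves a remaining budget of $1/2$. So $c_j$ is feasible, with value at least $j/m$.

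Any level $j'\ge j$ leaves at most $1/2$. By (a), a computable admissible policy gives all such levels probability zero. For $j=0$ there is therefore no computable admissible policy. For $j\ge1$, any such policy earns at most $(j-1)/m<j/m-\epsilon$. ∎

### G Proof of Theorem 4

Let $\varphi$ be a CNF formula of fixed width with $\nu\ge2$ variables and $m=\nu^{O(1)}$ clauses. Put
$$D=r+n-1,\qquad q=\lceil\log_2\nu\rceil,\qquad g=\lceil\nu/(Dq)\rceil,\qquad N=2^{gq},\qquad K=2Dg .$$
Add dummy variables so that an assignment consists of $D$ blocks, each with $g$ digits of $q$ bits. We read a block as an integer in $[0,N)$. The actions are the digits $0,\dots,2^q-1$.

The agent will state an assignment, see a random clause, and state an assignment again. The costs and the reward compare the two statements on blocks $1,\dots,n$. The belief carries the comparison for the other $r-1$ blocks.

**Visible component.** During times $0,\dots,K-1$, the agent makes two passes over all digit positions. Playing $a$ at position $l\in\{0,\dots,g-1\}$ of block $i$ defines a vector $e\in[-1,1]^D$. Its $i$th entry is $-a2^{ql}/N$ in the first pass and $+a2^{ql}/N$ in the second, and its other entries are zero. These vectors sum to $\Delta/N$, where $\Delta\in\mathbb Z^D$ is the blockwise difference of the two assignments.

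A uniformly random clause is drawn after the first pass. A flag records whether a digit of the second pass satisfies it. After the second pass, a test is drawn uniformly from
$$\{\text{none}\}\cup\{(j,s):n<j\le D,\ s=\pm1\}.$$
The visible component stores only the time, the clause, the flag and the test. It becomes absorbing after time $K$.

**Hidden component.** There are $r$ hidden values, $0$ and $n+1,\dots,D$, and the initial value is $0$. At time $t<K$, the hidden value is redrawn with probability $1/(t+1)$. The redraw gives mass $(1+e_j)/(2r)$ to each $j>n$, and the remaining mass to $0$. The belief at time $K$ is the average of these $K$ distributions:
$$b_K(j)=\frac1{2r}\Big(1+\frac{\Delta_j}{KN}\Big)\qquad(n<j\le D).\tag{5}$$
Each $M_{a,o}$ has at most $r$ nonzero columns, so the rank is at most $r$.

**Rewards and costs.** Let $\kappa=(1-\gamma)\gamma^K/(4rK)$. At time $t$, the reward and each cost equal $(1-\gamma)/2$ plus $\kappa\gamma^{-t}$ times the following deviation.

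| Time | Deviation of cost $i\le n$ | Deviation of the reward |
|---|---|---|
| $t<K$ | $-e_i$ | $-\sum_{i\le n}e_i$ |
| $t=K$ | $sK(2r\,\mathbb 1[\text{hidden}=j]-1)$ under test $(j,s)$, and $0$ under "none" | $-1$ if the flag is off, otherwise $0$ |
| $t>K$ | $0$ | $0$ |

Deviations have absolute value at most $2rK$, so rewards and costs lie in $[0,1-\gamma]$. By (5), coordinate $i$ of $W_\infty$ equals
$$\frac12+\frac\kappa N(-\Delta_i+s\Delta_j),$$
where the term $s\Delta_j$ is absent under "none". The total reward equals
$$\frac12-\frac\kappa N\sum_{i\le n}\Delta_i-\kappa\,\mathbb 1[\text{flag off}].$$

**The gap.** Set $\hat c=\big(\tfrac12+\tfrac\kappa{2N}\big)\mathbf 1$ and $\epsilon=\kappa/(3mN)$. The vector $\Delta$ is integral and is fixed before the test is drawn. Hence, for every $|\lambda|\le\epsilon$, a policy is admissible for $\hat c+\lambda\mathbf 1$ exactly when every reachable trajectory satisfies
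$$\Delta_i\ge0\ \text{ for all }i\le n,\qquad\Delta_i\ge|\Delta_j|\ \text{ for all }i\le n<j\le D.\tag{6}$$
Repeating the first assignment satisfies (6), so the instance is feasible. Since (6) does not depend on $\lambda$, the budget has margin $\epsilon$. Under (6), no trajectory earns more than $1/2$.

If $\varphi$ is satisfiable, stating a satisfying assignment twice earns $1/2$.

Suppose that $\varphi$ is unsatisfiable, and take any admissible policy. With probability at least $1/m$, its first assignment falsifies the drawn clause. On this event, either $\Delta=0$ and the flag is off, or $\Delta\ne0$ and (6) forces $\sum_{i\le n}\Delta_i\ge1$. In both cases the reward is at most $1/2-\kappa/N$. Thus $V^*(b_0,\hat c)\le1/2-3\epsilon$, and an approximation within $\epsilon$ decides $\varphi$.

The model is built in time polynomial in $\nu$. Since $gq\le\nu/D+q$ and $K=O(\nu/\log\nu)$, we have $1/\epsilon=2^{\nu/D+o(\nu)}$. An algorithm with running time $|\mathcal M|^{O(1)}\epsilon^{-(D-\zeta)}$ would therefore decide satisfiability in time $2^{(1-\zeta/D)\nu+o(\nu)}$ for every fixed width, contradicting SETH. ∎
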